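\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Rot}{\mathcal{R}}

\begin{document}

\title{Exact Finite-Time Control of the LWR Traffic Model on a Circular Road with Two Speed Limit Zones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the nonlinear Lighthill-Whitham-Richards (LWR) model with a triangular fundamental diagram on a circular road. The speed limit is constant in space on each of $n\ge2$ fixed zones, and its ratio to the nominal limit is confined to $[e^{-\delta},1]$. For every such layout, the linearized model has initial states of infinite linear quadratic cost. Nevertheless, the nonlinear model can be regulated exactly with two zones and any $\delta>0$. One open-loop schedule with finitely many switches takes every initial density with a given number of vehicles to the uniform density in time $O(1/\delta)$, and this order is optimal. Shocks, empty road and standing jams are allowed. With measurable controls, every free-flow profile with that number of vehicles, bounded away from zero and from the critical density, is also reached exactly. Finally, the worst-case time needed to remove a known continuous free-flow perturbation of small amplitude $\epsilon$ is found for every layout, up to constant factors, in the limit $\delta\to0$. It is of order $\epsilon^{1/2}/\delta$ for equally spaced signs. The best possible order is $\epsilon^{n/(n+1)}/\delta$, attained exactly when the sign positions are badly approximable by rationals.
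\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{V}{ariable} speed limits (VSL) are one of the few ways to act on traffic inside a highway segment. An operator who uses them needs to know whether a given jam can be removed, by what time, and with which signs.

For the Lighthill-Whitham-Richards (LWR) model \cite{lw,richards}, these questions have been studied with several types of actuation. In \cite{dpr}, one time-dependent limit for the whole road is optimized to track an outflow. In \cite{kp}, a limit that varies continuously in space stabilizes classical solutions at a uniform density. With the same actuation, a linear quadratic regulator (LQR) is designed in \cite{bs24}, and a barrier function filter in \cite{zbs}. Block and Stockar \cite{bs26} seek regulation within a prescribed time. They solve a finite-horizon Riccati equation for the linearized model in each traffic regime, and test the resulting unconstrained feedback by simulation in mixed traffic, on a circular and a straight road.

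The designs in \cite{kp,bs24,zbs,bs26} choose a separate speed limit at every point. A real road has finitely many signs, each showing one value from a restricted range. The effect of holding the limit constant over intervals of space and time is raised as an open direction in \cite{kp}. Related controllability theorems do not cover this case: they use boundary and source controls \cite{an}, or vector fields whose spatial dependence can be chosen freely \cite{ac,dmr}. For circular roads, stationary flows have been computed under traffic signals \cite{jy} and under speed caps with damping \cite{minplus}. To the best of our knowledge, exact regulation of the density by finitely many zones has not been established.

The difficulty is specific to a closed road. Vehicles that are spread out as they enter a faster zone are matched by others that are compressed as they leave it. For some wavelengths the two effects almost cancel, and Proposition~\ref{prop:lin} shows that the infinite-horizon LQR problem then has no solution. The nonlinear model behaves very differently. For the model of \cite{bs26} on a circular road, the following results are proved.
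\begin{enumerate}
\item Two zones and an arbitrarily narrow speed range suffice for exact regulation of all initial densities with a given mean. The control uses no density measurement and switches finitely often between two values. Its duration has the optimal order (Theorem~\ref{thm:reg}).
\item With measurable controls, every free-flow target with the same mean, bounded away from zero and from the critical density, is reached exactly in a time of the same order in the speed range (Theorem~\ref{thm:target}).
\item For known small continuous perturbations of free flow, and a speed range tending to zero, the worst-case minimal time is determined up to constants by a Diophantine function of the sign positions. Equal spacing gives the worst order, and the layouts with the best order are characterized (Theorem~\ref{thm:law} and Corollary~\ref{cor}).
\end{enumerate}

Several existing ideas are used. The first result applies the variational theory of kinematic waves \cite{daganzo} along a loop that leaves the equilibrium and comes back, as in Coron's return method \cite{coron}. The initial state is forgotten as it is under a min-plus operator of rank one \cite{bcoq}. The second result adapts the infinite repetition argument for homeomorphism groups \cite{mather}, which are also known to be perfect in the Lipschitz category \cite{af}. Fragmentation and commutator estimates are used as in \cite{bip}. The third result uses a classical transference theorem \cite{cassels}.

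Section~\ref{sec:model} sets up the model and treats its linearization. Section~\ref{sec:control} constructs the controls. Section~\ref{sec:sens} determines the influence of the sign positions, and Section~\ref{sec:concl} concludes.

\section{MODEL DESCRIPTION}\label{sec:model}
\subsection{Lighthill-Whitham-Richards Model}
Units are chosen so that the road length, the free-flow speed and the critical density all equal one. One unit of time is then one lap. The density satisfies
\begin{equation}\label{eq:lwr}
\begin{aligned}
&\partial_t\rho+\partial_z\big(b(z,t)f(\rho)\big)=0,\qquad z\in\mathbb{R}/\mathbb{Z},\\
&f(\rho)=\min\{\rho,\ w(\rho_{\max}-\rho)\},
\end{aligned}
\end{equation}
where $w=1/(\rho_{\max}-1)$ and $b$ is the VSL ratio. The initial density $\rho_0$ is measurable with values in $[0,\rho_{\max}]$. Its mean $m$ is conserved, so $m$ is the only possible uniform target.

\subsection{Speed Limit Zones}
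A \emph{layout} consists of $n\ge2$ signs at $0=z_0<z_1<\dots<z_{n-1}<z_n=1$, with $z_n$ identified with $z_0$. A \emph{control} consists of measurable functions $b_j$ with
\begin{equation}\label{eq:zones}
b(z,t)=b_j(t)\in[e^{-\delta},1]\quad\text{for } z_j<z<z_{j+1},
\end{equation}
where $0<\delta\le1$. At a sign, $b$ denotes the smaller of the two adjacent values.

Solutions are defined through the cumulative vehicle count $M$, with $\rho=-\partial_zM$. Let $M_0(z)=-\int_0^z\rho_0$ for $z\in\mathbb{R}$. Then
\begin{equation}\label{eq:var}
M(z,t)=\inf_\gamma\Big\{M_0(\gamma(0))+\int_0^t\big(b(\gamma(s),s)-\dot\gamma(s)\big)\,ds\Big\},
\end{equation}
where the infimum is over Lipschitz paths with $\gamma(t)=z$ and $-wb\le\dot\gamma\le b$. The integral is the \emph{cost} of the path. This is the standard variational solution \cite{daganzo}. It selects entropy shocks inside the zones and the demand-supply rule at the signs; see \cite{imz} for the junction theory. By concatenation of paths, \eqref{eq:var} can be restarted at any time.

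The function $w\,(M(-z,t)-\rho_{\max}z)$ satisfies a formula of the same type with the wave speeds $1$ and $w$ exchanged. A congested mean $1<m<\rho_{\max}$ is therefore equivalent to the mean $w(\rho_{\max}-m)<1$, with time measured in units of $1/w$. All results are stated for $0<m<1$ and carry over by this symmetry. The initial density need not lie in a single regime.

For an orientation-preserving bi-Lipschitz map $h$ of the circle, write
\[
|h|=\|\log h'\|_\infty .
\]
Then $|gh|\le|g|+|h|$ and $|hg^{-1}|=\|\log h'-\log g'\|_\infty$. Paths with $\dot\gamma=b$ are called \emph{free}, and their flow map is denoted by $\Phi_t$. Crossing the sign $z_j$ at time $s$ multiplies $\Phi_t'$ by $b_j(s)/b_{j-1}(s)$. Hence
\begin{equation}\label{eq:dist}
|\Phi_t|\le n\delta(t+1).
\end{equation}

\begin{lemma}\label{lem:free}
Let $M^\circ(\cdot,t)=M_0\circ\Phi_t^{-1}$, and suppose that its density $(\rho_0/\Phi_t')\circ\Phi_t^{-1}$ is at most one for $0\le t\le T$. Then the cost of every path is at least the increase of $M^\circ$ along it, with equality for free paths. In particular, $M=M^\circ$ on $[0,T]$.
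\end{lemma}
\begin{IEEEproof}
In zone $j$, $M^\circ$ is a function of $z-\int_0^tb_j$ with slope in $[-1,0]$. Along a path this argument decreases at the rate $b_j-\dot\gamma\ge0$, so $M^\circ$ increases at no more than that rate. At almost every time at which the path is on a sign $z_j$, one has $\dot\gamma=0$, and $M^\circ$ changes at the rate $\partial_tM^\circ(z_j,t)$. By continuity from both sides, this is at most $\min\{b_{j-1},b_j\}$. On a free path, the cost and the increase are both zero.
\end{IEEEproof}

\subsection{Linearization}
Linearizing \eqref{eq:lwr} about $(m,b_0)$ gives the free-flow model of \cite{bs26},
\begin{equation}\label{eq:lin}
\partial_tx+b_0\partial_zx+m\,\partial_z\Delta b=0 .
\end{equation}
Under \eqref{eq:zones}, the input $\partial_z\Delta b$ consists of the jumps $u_j$ of $b$ at the signs, and these sum to zero. Define
\[
\sigma_k=\max_j\ \mathrm{dist}(kz_j,\mathbb{Z}),\qquad k\ge1 .
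\]
The Fourier coefficients of $b$ satisfy $2\pi ik\,\hat b_k=\sum_ju_j(e^{-2\pi ikz_j}-1)$, so
\begin{equation}\label{eq:fourier}
k\,|\hat b_k|\le\sigma_k\sum\nolimits_j|u_j| .
\end{equation}
Dirichlet's theorem \cite[Ch.~I]{cassels} states that for every $Y>1$ there is an integer $1\le k\le Y$ with
\begin{equation}\label{eq:dirichlet}
\sigma_k\le Y^{-1/(n-1)} .
\end{equation}
In particular, $\liminf_{k\to\infty}\sigma_k=0$.

\begin{proposition}\label{prop:lin}
For every layout and all $Q,R>0$, there is a continuous initial state of mean zero for \eqref{eq:lin} such that
\[
J=\int_0^\infty\big(Q\|x\|_{L^2}^2+R|u|^2\big)\,dt=\infty
\]
for every locally square integrable input, even without bounds. This state cannot be driven to zero in finite time.
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:fourier}, $\big|\frac{d}{dt}|\hat x_k|^2\big|\le C\sigma_k|u||\hat x_k|$. If $J<\infty$, then $\liminf_{t\to\infty}|\hat x_k|=0$. Integration gives
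\[
|\hat x_k(0)|^2\le C\sigma_kJ/\sqrt{QR}\quad\text{for all }k.
\]
Choose increasing $k_i$ with $\sigma_{k_i}\le16^{-i}$. The state $\sum_i2^{-i}\cos(2\pi k_iz)$ violates this inequality for large $i$. An input that reaches zero in finite time would have finite cost.
\end{IEEEproof}

\section{CONTROL FORMULATION}\label{sec:control}
Let $\ell$ be half the length of the shortest zone, let $\Rot_\theta$ be the rotation by $\theta$, and let $[g,h]=ghg^{-1}h^{-1}$. A map is \emph{supported} in a set if it is the identity elsewhere. Unless stated otherwise, constants $C$ and the meaning of ``small'' depend only on the layout.

\subsection{Elementary Moves}
Let $\alpha\in\{z_1,\dots,z_{n-1}\}$, and let $g$ be supported in an arc of length $\ell$. Set
\[
K_\alpha(g)=g\circ\big(\Rot_\alpha g^{-1}\Rot_{-\alpha}\big).
\]
The two factors have disjoint supports. If $|g|\le\delta$, the map $K_\alpha(g)$ is called a \emph{move}. The inverse of a move is the move $K_\alpha(g^{-1})$, and the conjugate of a move by a rotation is a move.

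\begin{lemma}\label{lem:move}
Every move is the flow map of a control of duration at most $3$. During this control, $\Phi_t'(y)$ equals either $1$ or its final value. If $g$ is piecewise linear with slopes in $\{\beta,1,1/\beta\}$, where $e^{-\delta}\le\beta<1$, then the control takes only the values $\beta$ and $1$ and switches finitely often.
\end{lemma}
\begin{IEEEproof}
Setting $b\equiv1$ rotates the road. After waiting less than one lap, it may thus be assumed that $g$ is supported in $[-\ell,0]$. Use one limit $b_A$ on $(0,\alpha)$ and one limit $b_B$ on $(\alpha,1)$, with time integrals $s_A$ and $s_B$. Choose
\[
b_A=\min\{1,g'(-s_B)\},\qquad b_B=\min\{1,1/g'(-s_B)\}
\]
until $s_B=\ell$. This is well defined, because $s_B$ is the inverse of $s\mapsto\int_0^s\max\{1,g'(-r)\}\,dr$. It gives $-s_A=g(-s_B)$ and takes time at most $2\ell$.

A vehicle starting at $y\in[-\ell,0]$ crosses the sign $0$ when $s_A=-g(y)$, and ends at $g(y)+\ell$. A vehicle starting at $\alpha+y$ crosses the sign $\alpha$ when $s_B=-g^{-1}(y)$, and ends at $\alpha+g^{-1}(y)+\ell$. All other vehicles advance by $\ell$. No vehicle crosses more than one of these two signs. A final wait at $b\equiv1$ completes the total rotation to two laps. The total duration is at most $2+\ell$.
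\end{IEEEproof}

\subsection{Regulation Without Density Measurements}
The schedule squeezes one group of vehicles, pauses, and undoes the squeeze. It then repeats this on the group behind. The squeeze is sized so that uniform traffic would just reach the critical density. Any surplus of vehicles is pushed upstream, where it fills the gaps.

\begin{theorem}\label{thm:reg}
Let $0<m<1$, $p=\lceil\delta^{-1}\log(1/m)\rceil$ and $N=\lceil2/\ell\rceil$. There is a control of duration
\begin{equation}\label{eq:T}
T\le2N(6p+1)
\end{equation}
such that $\rho(\cdot,T)\equiv m$ for \emph{every} initial density of mean $m$. It uses only the signs $z_0$ and $z_1$, takes only the values $1$ and $m^{1/p}$, and switches finitely often.

Conversely, any single control that regulates all initial densities of mean $m$ at time $T$ satisfies
\[
T\ge\frac{\log(1/m)}{n\delta}-1 .
\]
\end{theorem}
\begin{IEEEproof}
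\emph{The schedule.} Put $\beta=m^{1/p}\in[e^{-\delta},1)$. Let $J$ be an arc of length $\ell/(1+\beta)\ge1/N$, and let $I$ be the concentric arc of length $\ell$. There is a piecewise linear map $g$ supported in $I$ with slope $\beta$ on $J$ and slope $1/\beta$ on $I\setminus J$. It fixes the center, so $g(J)\subset J$. Let $K=K_{z_1}(g)$.

A \emph{round} on $J$ consists of $p$ moves $K$, a pause of one lap at $b\equiv1$, and $p$ moves $K^{-1}$. It lasts at most $6p+1$, and its flow map on the circle is the identity. Perform $2N$ rounds, choosing the arc $J$ of round $i$ to contain $[-i/N,-(i-1)/N]$.

\emph{The reference solution.} Let $M^\circ$ be the free evolution of the uniform density $m$ under this schedule. By Lemma~\ref{lem:move}, $\Phi_t'\ge\beta^p=m$ at all times. The density of $M^\circ$ thus never exceeds one, and Lemma~\ref{lem:free} applies. This density is uniform after each round. During the pause, it equals one on the platoon of vehicles that began the round in $J$.

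Define the \emph{reduced cost} of a path as its cost minus the increase of $M^\circ$ along it. It is nonnegative, and it vanishes on free paths. It also vanishes when a path stands still inside the critical platoon during a pause, since both rates then equal one. The platoon is shorter than one lap, so it passes a standing observer within the pause.

Consequently, a round on $J$ admits a path of zero reduced cost from any $y\in J$ to any $y'\in J$ with $y'\le y$. The path follows the vehicle $y$, stands still during the pause until the vehicle $y'$ arrives, and then follows that vehicle.

Now let $y\in(-1,0]$ and $y'\in(y-1,y]$. The intervals used in the rounds cover $[-2,0]$ in decreasing order. Follow the vehicle $y$ until the round whose interval contains $y$. In that round and each later one, drop back to the left end of the interval, stopping at $y'$. This shows that any point of the circle at time $0$ is joined to any point at time $T$ by a path of zero reduced cost.

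\emph{Arbitrary initial data.} Let $M$ be the solution for any initial density of mean $m$. Because the means agree, $E=M-M^\circ$ is periodic in $z$. By \eqref{eq:var},
\[
E(z,T)=\inf_\gamma\big\{E(\gamma(0),0)+\text{reduced cost of }\gamma\big\}.
\]
This is at least $\min E(\cdot,0)$. Equality is attained by a path of zero reduced cost that starts at a minimum point. Hence $E(\cdot,T)$ is constant, and $\rho(\cdot,T)\equiv m$.

\emph{Lower bound.} Suppose that $me^{n\delta(T+1)}<1$. By \eqref{eq:dist} and Lemma~\ref{lem:free}, all initial densities sufficiently close to $m$ in $L^\infty$ are transported by the same invertible map $\Phi_T$. At most one of them ends at the uniform density.
\end{IEEEproof}

After time $T$, the setting $b\equiv1$ keeps the density uniform. For $m=1$, the same argument with $b\equiv1$ gives uniformity after one lap. A single zone would only rescale time, and so could not remove any free-flow perturbation.

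\begin{remark}
Neither measurements nor additional signs improve the order $1/\delta$. Let $\rho_0\le1$. A path from $y$ to $z$ costs at least $\max\{0,e^{-\delta}T-z+y\}$, and a free path costs nothing. Therefore
\[
M_0(z-T)-\delta T\le M_0(z-e^{-\delta}T)\le M(z,T)\le M_0(z-T).
\]
For every layout, regulation of $\rho_0$ thus requires $\delta T\ge\operatorname{osc}_z(M_0(z)+mz)$.
\end{remark}

\begin{remark}
For $m<1$, the congested branch of the diagram plays no role. Replace $bf(\rho)$ by any concave diagram $F(\rho,b)$ with $F(\rho,b)=b\rho$ for $\rho\le1$ and $\max_\rho F(\rho,1)=1$. The cost rate becomes $\sup_\rho\{F(\rho,b)-\rho\dot\gamma\}$, and on a sign it is the smaller adjacent capacity. It is at least $b-\dot\gamma$, with equality on free paths and on standing paths at $b=1$. The proofs of Lemma~\ref{lem:free} and Theorem~\ref{thm:reg} are unchanged. This covers $F=\min\{b\rho,w(\rho_{\max}-\rho)\}$, in which the limit affects only the free-flow branch.
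\end{remark}

\subsection{Exact Control to a Prescribed Profile}
Let $\nu_\delta(h)$ be the least number of moves whose product equals $h$ up to a rotation. It is subadditive, and it is unchanged by inversion and by composition with rotations. By Lemma~\ref{lem:move}, $h$ is the flow map of a control with
\begin{equation}\label{eq:realize}
T\le3\nu_\delta(h)+1,\qquad|\Phi_t|\le\delta\nu_\delta(h)\quad(0\le t\le T).
\end{equation}

Write $\alpha=z_1$. For $1\le i\le5$, let $I_i$ be the closed arc of length $i\ell/5$ centered at $0$. Fix a smooth function $\zeta$ that vanishes outside $I_5$ and equals one on $I_4$. The time-one flow of a vector field $V$ is written $\exp V$.

\begin{lemma}\label{lem:frag}
Let $|h|\le\epsilon$ with $\epsilon$ small, and let $\|h-\id\|_\infty\le d$. Up to a rotation, $h$ is a product of at most $C$ maps $\id+\phi$, each supported in an arc of length $\ell/5$, with
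\[
\|\phi'\|_\infty\le C\epsilon,\qquad\|\phi\|_\infty\le Cd,\qquad\Big|\int\phi\Big|\le Cd\epsilon .
\]
The factors are smooth if $h$ is smooth.
\end{lemma}
\begin{IEEEproof}
After a rotation, $h=\id+\Psi'$ with $\Psi$ periodic and $\|\Psi\|_\infty,\|\Psi'\|_\infty\le C\min\{d,\epsilon\}$. Take a smooth partition of unity $\chi_i$ subordinate to arcs of length $\ell/10$. Set $\phi_i=(\chi_i\Psi)'$ and $h_i=\id+\sum_{j\le i}\phi_j$. The factors are
\[
h_ih_{i-1}^{-1}=\id+\phi_i\circ h_{i-1}^{-1}.
\]
The support and the first two bounds follow directly. Since $\int\phi_i=0$, one has $\int\phi_i\circ h_{i-1}^{-1}=\int\phi_i\,(h_{i-1}'-1)$, which gives the third.
\end{IEEEproof}

\begin{lemma}\label{lem:local}
If $|h|$ is small, then $\delta\nu_\delta(h)\le C(|h|^{1/3}+\delta)$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:frag}, it may be assumed that $h$ is supported in $I_1$ and that $|h|\le\theta^3$ with $\theta$ small. Call a map \emph{cheap} if its value of $\delta\nu_\delta$ is at most $C(\theta+\delta)$. The aim is to write $h$ as a commutator of cheap maps.

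\emph{Step 1: lifting.} Let $H$ be supported in an arc $I\subset I_5$, with $|H|\le C\theta$. The maps $H_s=(1-s)\id+sH$ satisfy $|H_{s'}H_s^{-1}|\le C\theta|s'-s|$. Split $[0,1]$ into $\lceil C\theta/\delta\rceil$ equal parts and multiply the moves $K_\alpha(H_{s_{i+1}}H_{s_i}^{-1})$. The result is a cheap map $\hat H=HG$, where $G$ is supported in $I+\alpha$.

\emph{Step 2: a cheap local translation.} The map
\[
S=\Rot_{\theta/2}\,K_\alpha(\exp(\theta\zeta/2))
\]
is cheap, because its second factor is a product of $\lceil C\theta/\delta\rceil$ equal moves. It translates $I_3$ by $\theta$ and fixes $I_3+\alpha$ pointwise.

Let $g=\id+\theta\xi$, where $\xi$ is a fixed smooth function that vanishes outside $I_3$ and satisfies $\xi(x)=x$ on $I_2$. In the commutator $c=[\hat g,S]$, the parts supported in $I_3+\alpha$ cancel. Hence $c=[g,\Rot_\theta]$ is cheap and is supported in $I_4$. Explicitly,
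\[
c(x)=x+\theta\big(\xi(y+\theta)-\xi(y)\big),\qquad y=g^{-1}(x-\theta).
\]
Thus $\|c-\id\|_{C^2}\le C\theta^2$, and $c(x)=x+\theta^2$ within distance $\ell/20$ of $I_1$.

\emph{Step 3: conjugating $c$ to $hc$.} Let $(x_-,x_+)$ be the component of $\{c\ne\id\}$ that contains $I_1$. Since $\|h-\id\|_\infty\le\theta^2/2$, both $c$ and $hc$ move every point of this interval to the right. They agree near its ends. Define
\[
H=\lim_{k\to\infty}(hc)^kc^{-k}\quad\text{on }(x_-,x_+),
\]
and let $H=\id$ elsewhere. The sequence is eventually constant on compact subsets. The limit is a homeomorphism with $Hc=hcH$, so $h=[H,c]$.

To estimate $H'$, take $x_0$ near $x_-$ and put $x_i=c^i(x_0)$ and $y_i=(hc)^i(x_0)=H(x_i)$. For almost every $x_0$,
\begin{align*}
\log H'(x_k)={}&\sum_{i=0}^{k-1}\log h'(c(y_i))\\
&+\sum_{i=0}^{k-1}\big(\log c'(y_i)-\log c'(x_i)\big).
\end{align*}
The points $c(y_i)$ lie in $I_1$ for at most $C\theta^{-2}$ consecutive indices. The first sum is therefore at most $C\theta$ in absolute value.

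During those steps, $y_i-x_i$ changes by at most $C\theta$ in total, and both orbits stay in the region where $c$ is translation by $\theta^2$. Hence $x_{i-r}\le y_i\le x_{i+r}$ for an integer $r\le C/\theta$. These inequalities persist afterwards because $c$ is increasing. The intervals $[x_{i-r},x_{i+r}]$ cover almost every point at most $2r$ times. The second sum is thus bounded by $2r\int|(\log c')'|\le C\theta$.

It follows that $|H|\le C\theta$. By Step~1, $\hat H=HG$ is cheap. The maps $G$ and $c$ have disjoint supports, so $h=[\hat H,c]$ is cheap.
\end{IEEEproof}

\begin{theorem}\label{thm:target}
Let $a>0$, and let $\rho_*$ be measurable with mean $m$ and $a\le\rho_*\le1-a$. There is a control of duration $T\le C_a/\delta$ that takes every initial density of mean $m$ exactly to $\rho_*$. The constant $C_a$ depends only on $a$ and the layout.
\end{theorem}
\begin{IEEEproof}
First apply Theorem~\ref{thm:reg}. Define $h$ by $h^{-1}(z)=m^{-1}\int_0^z\rho_*$, so that $h$ transports the density $m$ to $\rho_*$. The maps $h_s=(1-s)\id+sh$ transport $m$ to densities with values in $[a,1-a]$, and $|h_{s'}h_s^{-1}|\le C_a|s'-s|$.

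Split $[0,1]$ into $k$ equal parts and use the speed range $\delta'=\min\{\delta,\delta_a\}$. By Lemma~\ref{lem:local}, $k$ and $\delta_a$ can be chosen, depending only on $a$ and the layout, so that each map $h_{s_{i+1}}h_{s_i}^{-1}$ has $\delta'\nu_{\delta'}\le a$. Realize these maps in turn. By \eqref{eq:realize}, the transported density never exceeds $(1-a)e^a<1$, so Lemma~\ref{lem:free} applies throughout. The added time is at most $k(3a/\delta'+1)$.
\end{IEEEproof}

\section{SENSITIVITY TO SIGN PLACEMENT}\label{sec:sens}
\subsection{Impact of the Layout on the Minimal Time}
The schedule of Theorem~\ref{thm:reg} takes the same time however mild the jam is. A known small perturbation can be removed faster, and the gain depends on where the signs stand.

Fix $0<m<1$; in this section constants may also depend on $m$. Let $T_\delta(\rho_0)$ be the infimum of the times at which some control, now allowed to depend on $\rho_0$, achieves $\rho\equiv m$. Define
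\[
\tau(\epsilon)=\sup_{\rho_0}\ \limsup_{\delta\to0}\ \delta\,T_\delta(\rho_0).
\]
The supremum is over continuous $\rho_0$ of mean $m$ with $\|\rho_0-m\|_\infty\le\epsilon m$. With the convention $\epsilon/0=\infty$, set
\begin{equation}\label{eq:Theta}
\Theta(\epsilon)=\sup_{k\ge1}\ \min\Big\{\frac{\epsilon}{\sigma_k},\ \sqrt{\frac{\epsilon}{k}}\Big\}.
\end{equation}
Then $\epsilon\le\Theta(\epsilon)\le\sqrt\epsilon$ for $\epsilon\le1$. The first term measures the time needed to remove mode $k$ through the linearized dynamics. The second measures the time needed to remove it through the nonlinear interaction of moves.

\begin{theorem}\label{thm:law}
For every layout and all small $\epsilon>0$,
\[
C^{-1}\Theta(\epsilon)\le\tau(\epsilon)\le C\,\Theta(\epsilon).
\]
\end{theorem}

A layout is \emph{badly approximable} if $\inf_kk^{1/(n-1)}\sigma_k>0$. Examples are the golden section $z_1=(\sqrt5-1)/2$ for $n=2$ and, for any $n$, the fractional parts of $2^{j/n}$, $0\le j<n$ \cite[Ch.~V]{cassels}.

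\begin{corollary}\label{cor}
For small $\epsilon$, every layout satisfies
\[
C^{-1}\epsilon^{n/(n+1)}\le\tau(\epsilon)\le C\epsilon^{1/2}.
\]
If all $z_j$ are rational, and in particular if the signs are equally spaced, then $\tau(\epsilon)$ is of order $\epsilon^{1/2}$. It is of order $\epsilon^{n/(n+1)}$ if and only if the layout is badly approximable.
\end{corollary}
\begin{IEEEproof}
For rational positions, $\sigma_k=0$ for some $k$. In general, put $Y=\epsilon^{-(n-1)/(n+1)}$. For the integer $k$ given by \eqref{eq:dirichlet}, both terms in \eqref{eq:Theta} are at least $\epsilon^{n/(n+1)}$.

For a badly approximable layout, the first term is at most $C\epsilon^{n/(n+1)}$ when $k\le Y$, and the second is when $k\ge Y$. Conversely, suppose that $\Theta(\epsilon)\le C_0\epsilon^{n/(n+1)}$ for small $\epsilon$. For large $k$, choose $\epsilon$ with $\sqrt{\epsilon/k}=2C_0\epsilon^{n/(n+1)}$. Then
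\[
\sigma_k\ge\epsilon^{1/(n+1)}/C_0\ge C^{-1}k^{-1/(n-1)}.
\]
No $\sigma_k$ vanishes, since it would then vanish for all multiples of $k$.
\end{IEEEproof}

In this regime, two signs at the golden section have exponent $2/3$. For small enough $\epsilon$, they outperform any fixed number of equally spaced signs.

\subsection{Proof of the Lower Bound}
Take $\rho_0=m(1+\epsilon\cos2\pi kz)$, and suppose that some control regulates it at time $T$. Put $\lambda=\delta(T+1)$. It suffices to prove
\begin{equation}\label{eq:lower}
\lambda\ge C^{-1}\min\{\epsilon/\sigma_k,\sqrt{\epsilon/k}\}.
\end{equation}
It may be assumed that $m(1+\epsilon)e^{n\lambda}\le1$, since otherwise $\lambda\ge C^{-1}$. By \eqref{eq:dist} and Lemma~\ref{lem:free}, the solution is then in free flow throughout. The densest vehicles end at density $m$, so $\log(1+\epsilon)\le n\lambda$. It follows that $|\rho/m-1|\le C\lambda$ up to time $T$.

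The periodic function $P=M/m+z$ satisfies
\[
\partial_tP+\partial_zP=b+(1-b)\,\partial_zP,\qquad\partial_zP=1-\rho/m .
\]
By \eqref{eq:fourier}, the modulus of its $k$th Fourier coefficient changes at a rate of at most $n\delta\sigma_k/k+C\delta\lambda$. This modulus starts at $\epsilon/(4\pi k)$ and ends at zero. Therefore
\[
\frac{\epsilon}{4\pi k}\le\frac{n\lambda\sigma_k}{k}+C\lambda^2,
\]
which gives \eqref{eq:lower}. Let $\delta\to0$ and take the supremum over $k$. \hfill$\blacksquare$

\subsection{Proof of the Upper Bound}
Define
\[
\kappa(h)=\limsup_{\delta\to0}\delta\nu_\delta(h).
\]
Like $\nu_\delta$, it is subadditive and is unchanged by inversion and rotations. Lemma~\ref{lem:local} gives $\kappa(h)\le C|h|^{1/3}$ for small $|h|$. Hence $\kappa$ is continuous under $C^1$ convergence of diffeomorphisms.

\begin{lemma}\label{lem:avg}
Let $v(s)$ and $V_j(x,s)$ be smooth for $0\le s\le1$, with $V_j$ periodic in $x$. The time-one flow $h$ of
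\[
v(s)+\sum_{j=1}^{n-1}\big(V_j(x,s)-V_j(x-z_j,s)\big)
\]
satisfies $\kappa(h)\le C\sum_j\|\partial_xV_j\|_\infty$.
\end{lemma}
\begin{IEEEproof}
Subtract from each $V_j$ its spatial mean, so that $\|V_j\|_\infty\le\|\partial_xV_j\|_\infty$. Split it by a fixed partition of unity into fields that vanish outside arcs of length $\ell$. For one such field $V$, frozen in $s$, the time-$1/k$ flow of $V-V(\cdot-z_j)$ is $K_{z_j}(\exp(V/k))$. This is a product of $\lceil\|V'\|_\infty/(k\delta)\rceil$ moves, so its value of $\kappa$ is at most $\|V'\|_\infty/k$.

Compose these flows, and the rotations generated by $v$, over $k$ time steps. The products obey the claimed bound. They converge to $h$ in $C^1$ as $k\to\infty$, by the convergence of the splitting method for the smooth equation and its variational equation. Continuity of $\kappa$ completes the proof.
\end{IEEEproof}

The next lemma shows that a map that displaces vehicles only slightly is inexpensive, whatever the layout and however rapidly the map oscillates.

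\begin{lemma}\label{lem:high}
Let $h$ be smooth with $|h|\le\eta$ and $\|h-\id\|_\infty\le\eta^2$, where $\eta$ is small. Then $\kappa(h)\le C\eta$.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:frag} and enlarge $\eta$ by a constant factor. It may then be assumed that $h=\id+\phi$ is supported in $I_1$, with
\[
\|\phi'\|_\infty\le\eta,\qquad\|\phi\|_\infty\le\eta^2,\qquad\Big|\int\phi\Big|\le\eta^3 .
\]
The plan is to find a field $V$ whose flow is almost $h$, while the flow of $V+\eta$ is a pure translation.

\emph{Step 1: the field.} Fix a smooth function $\omega$ that vanishes outside $I_2\setminus I_1$ and has $\int\omega=1$. Fix a smooth function $\chi(s)$ equal to $0$ near $s=0$ and to $1$ near $s=1$. For a function $\psi$ with $\psi(0)=0$, put
\[
B(y,s)=\chi(s)\phi(y)+\psi(s)\omega(y).
\]
Define $X_s(y)$ by $X_s=\id$ to the left of $I_2$ and
\begin{equation}\label{eq:X}
\partial_yX_s=\frac{1+\partial_yB}{1-\partial_sB/\eta}.
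\end{equation}

The function $\psi$ is chosen so that $X_s=\id$ to the right of $I_2$ as well. The term containing $\partial_yB$ in \eqref{eq:X} integrates to zero, because it is the derivative of a function of $\phi$ on $I_1$ and of a function of $\omega$ elsewhere. The requirement is therefore $F_1(\chi')+F_2(\psi'/\eta)=0$, where
\[
F_1(r)=\int\frac{r\phi/\eta}{1-r\phi/\eta}\,dy,\qquad F_2(r)=\int\frac{r\omega}{1-r\omega}\,dy .
\]
The function $F_2$ is fixed, with $F_2(0)=0$ and $F_2'(0)=1$. Also $F_1(0)=0$, and $F_1'=\eta^{-1}\int\phi+O(\eta^2)=O(\eta^2)$ on bounded sets. Thus
\[
\psi'=\eta\,F_2^{-1}(-F_1(\chi'))
\]
meets the requirement. It vanishes near $s=0$ and $s=1$, and $|\psi|+|\psi'|+|\psi''|\le C\eta^3$.

It follows that $X_0=\id$ and $X_1=\id+\phi+\psi(1)\omega$. The field $V(\cdot,s)=(\partial_sX_s)\circ X_s^{-1}$ vanishes outside $I_2$, and
\[
(\partial_xV)\circ X_s=\frac{\partial_s\partial_yB}{1+\partial_yB}+\frac{\partial_s^2B/\eta}{1-\partial_sB/\eta}=O(\eta).
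\]

\emph{Step 2: the shifted field.} Let $x(s)=X_s(y(s))$ solve $\dot x=V+\eta$. By \eqref{eq:X},
\[
\dot y=\frac{\eta-\partial_sB}{1+\partial_yB},
\]
so $y+B(y,s)-\eta s$ is constant. This quantity equals $x(0)$ at $s=0$ and $x(1)-\eta$ at $s=1$. The time-one flow of $V+\eta$ is thus the translation by $\eta$.

\emph{Step 3: cancellation.} Put
\[
W=V-V(\cdot-\alpha),\qquad U=\tfrac12\big(1+\zeta-\zeta(\cdot-\alpha)\big).
\]
Then $U=1$ on $I_4$ and $U=0$ on $I_4+\alpha$. The time-one flow of $W$ is $X_1G$, with $G$ supported in $I_2+\alpha$.

The time-one flow of $W+\eta U$ is $G\exp(\eta U)$. Indeed, it equals $G$ on $I_2+\alpha$. A trajectory that meets $I_2$ stays in $I_4$, where Step~2 applies. All remaining trajectories feel only $\eta U$.

Lemma~\ref{lem:avg} bounds $\kappa$ by $C\eta$ for each of $X_1G$, $G\exp(\eta U)$ and $\exp(\eta U)$. Hence $\kappa(X_1)\le C\eta$. Finally, $h^{-1}X_1=\id+\psi(1)\omega$ satisfies $|h^{-1}X_1|\le C\eta^3$, so Lemma~\ref{lem:local} gives $\kappa(h^{-1}X_1)\le C\eta$.
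\end{IEEEproof}

The last ingredient is the following case of the transference theorem \cite[Ch.~V, Thm.~XVII]{cassels}. There is a constant $C_n>1$, depending only on $n$, with this property. Let $A>1$ and $r>0$, and suppose that
\begin{equation}\label{eq:transfer}
\max\{A\sigma_k,\ rk\}\ge C_n\quad\text{for all }k\ge1 .
\end{equation}
Then every point of the circle is within distance $r$ of the set
\[
\Lambda=\Big\{\sum\nolimits_ji_jz_j \bmod 1:\ i_j\in\mathbb{Z},\ |i_j|\le A\Big\}.
\]
Write $\Theta=\Theta(\epsilon)$. By \eqref{eq:Theta}, each $k$ satisfies $\sigma_k\ge\epsilon/\Theta$ or $k\ge\epsilon/\Theta^2$. So \eqref{eq:transfer} holds with
\[
A=C_n\Theta/\epsilon,\qquad r=C_n\Theta^2/\epsilon .
\]

Let $\rho_0$ be as in the definition of $\tau(\epsilon)$. The $C^1$ map $h(z)=m^{-1}\int_0^z\rho_0$ transports $\rho_0$ to $m$. It will be shown that
\begin{equation}\label{eq:goal}
\kappa(h)\le C\Theta .
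\end{equation}
By continuity of $\kappa$, it may be assumed that $h$ is smooth. After a rotation, $h=\id+\phi$ with $\int\phi=0$ and $\|\phi'\|_\infty\le\epsilon$.

For $y\in\Lambda$, let $\mu_y$ be the length of the set of points whose nearest point in $\Lambda$ is $y$. These weights sum to one, and
\[
\Big\|\sum_{y\in\Lambda}\mu_y\,\phi(\cdot-y)\Big\|_\infty\le r\epsilon=C_n\Theta^2,
\]
since the sum is a Riemann sum for $\int\phi=0$. Set
\[
W=\sum_{y\in\Lambda}\mu_y\big(\phi-\phi(\cdot-y)\big).
\]
Each difference telescopes into at most $(n-1)A$ terms of the form $\pm\big(\phi(\cdot-y')-\phi(\cdot-y'-z_j)\big)$. Lemma~\ref{lem:avg} therefore gives
\[
\kappa(\exp W)\le CA\epsilon\le C\Theta .
\]

Both $W$ and $W'$ are bounded by $2\epsilon$. Hence $|\exp W|\le2\epsilon$ and $\|\exp W-\id-W\|_\infty\le C\epsilon^2$. The remaining map $\tilde h=h\circ\exp(-W)$ thus satisfies
\[
|\tilde h|\le C\Theta,\qquad\|\tilde h-\id\|_\infty\le r\epsilon+C\epsilon^2\le C\Theta^2 .
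\]
Lemma~\ref{lem:high} gives $\kappa(\tilde h)\le C\Theta$, and \eqref{eq:goal} follows.

For small $\delta$, the control in \eqref{eq:realize} keeps the transported density below $m(1+\epsilon)e^{C\Theta}$, which is less than one for small $\epsilon$. By Lemma~\ref{lem:free}, it regulates $\rho_0$ exactly. Therefore $\limsup_{\delta\to0}\delta T_\delta(\rho_0)\le3\kappa(h)\le C\Theta$, and Theorem~\ref{thm:law} is proved. \hfill$\blacksquare$

\section{CONCLUSIONS}\label{sec:concl}
On a circular road with a triangular fundamental diagram, two speed limit zones regulate the nonlinear LWR model exactly, in finite time and within any prescribed speed range. The schedule needs the number of vehicles but not their positions. The linearized model cannot be regulated with any finite number of zones, so the result rests on nonlinear effects. For known small perturbations and a narrow speed range, the worst-case minimal time is governed by rational approximation of the sign positions.

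The constants obtained here are not optimized, and the bound \eqref{eq:T} amounts to many laps. The schedule of Theorem~\ref{thm:reg} requires exact values of the mean and critical densities. It also brings platoons to the critical density on purpose, and capacity drop is not modeled. The controls of Theorems~\ref{thm:target} and~\ref{thm:law} may switch infinitely often. Strictly concave diagrams, roads with ramps, and a version of Theorem~\ref{thm:law} that is uniform in $\delta$ remain open.

\end{document}
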